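# Identification and oracle estimation up to scale in varying coefficient survival models with informative early censoring

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a varying coefficient model with different smoothing variables for the conditional survival probabilities on a time window. Among subjects who survive to the start of the window, censoring is independent of the response given the covariates. Apart from this and a positivity condition, censoring is unrestricted: it may depend on all covariates without any smoothness, and it may be informative about earlier deaths. Without the model, or with a common smoothing variable, the survival probabilities are then in general determined only up to an unknown function of the covariates. We show that different smoothing variables reduce this function to one constant. This holds for covariates with product support and at least three varying coefficients (or two, with a non-binary regressor), under a condition on the observable hazard that is in general also necessary. Under smoothness and one further nondegeneracy condition, we estimate the normalized coefficient functions at the univariate rate in any fixed dimension, without estimating the censoring distribution. The estimator has the oracle property and is asymptotically normal at almost every point. If censoring and death both occur before the window with uniformly positive probability, its optimally weighted variance matches a local minimax bound, and the remaining constant has no uniformly consistent estimator, even under conditionally independent censoring.

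**Keywords:** Varying coefficient model, informative censoring, identification, oracle property, curse of dimensionality, minimax bound

**AMS subject classifications:** 62G08; 62N01; 62G20

## 1 Introduction and model

A varying coefficient model [Hastie and Tibshirani, 1993] lets the effect of each regressor $Z_j$ change with a smoothing variable $X_j$. When the smoothing variables are different, smooth backfitting estimates each coefficient function as accurately as if the others were given [Mammen et al., 1999, Lee et al., 2012]. For a survival time $Y$ and covariates $\mathbf U=(\mathbf X,\mathbf Z)$, we consider the model

$$S(t,\mathbf u)=P(Y>t\mid \mathbf U=\mathbf u)=z_1\alpha_1(t,x_1)+\cdots+z_d\alpha_d(t,x_d),\qquad t\in I=[\tau_0,\tau_1], \tag{1}$$

where $z_1=1$ and $0<\tau_0<\tau_1$. The window $I$ is fixed but may be short. No model is imposed outside it.

Yang et al. [2014] extended smooth backfitting to right censored responses. Their framework contains (1) at any single time $t$. They use the synthetic responses of Koul et al. [1981], which involve the censoring distribution, and they assume that the chance of being censored, given the response, does not depend on the covariates. They point out that otherwise this distribution would have to be estimated conditionally, for example as in Beran [1981], and that the curse of dimensionality could then return.

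Existing remedies need further information about nuisance functions. Lopez et al. [2013] let the censoring depend on a single index. Doubly robust transformations [Rubin and van der Laan, 2007, Sandqvist, 2024] require noninformative censoring, and give the oracle rate when the product of two nuisance errors is small enough. Under informative censoring, survival probabilities are in general only bounded [Peterson, 1976]. Covariates can restore identification through structure imposed on both risks [Heckman and Honoré, 1989] or through exclusion restrictions [Shih et al., 2026, Tedesco, 2026].

In this paper we ask whether the fact that the smoothing variables are *different* can take the place of a model for the censoring. Suppose that censoring is noninformative among the subjects who survive $\tau_0$. The data then determine the hazard on $I$, and hence $S(t,\mathbf u)$ up to a factor $\rho(\mathbf u)$. With a common smoothing variable $X$, every factor $\rho(x)$ preserves the model. With different smoothing variables we show that, apart from exceptions that we describe, only constants do. The shapes of all coefficient functions, and all ratios $S(t,\mathbf u)/S(t,\mathbf u')$, can therefore be recovered from the subjects who reach the window. This is so even though these ratios reflect deaths before the window, which censoring may have hidden selectively.

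We then show that this inverse problem is well posed. A linear estimating equation gives the rate $n^{-2/5}$ under second order smoothness, a normal limit and the oracle property. Lower bounds show that the rate and the variance cannot be improved, that the constant cannot be recovered uniformly, and that the window cannot be replaced by a single time.

Unlike the cited work on informative censoring, we use no copula and no excluded covariate. In exchange, censoring may be informative only about the period up to $\tau_0$. The closest algebraic result that we know is in blind calibration: Li et al. [2015] show that generic signals in a generic finite-dimensional subspace determine an unknown gain up to scale. Here the subspace is a specific infinite-dimensional one, and we need the exact exceptions and a stability inequality.

Section 2 introduces a transformation that is free of the censoring distribution. Sections 3 and 4 treat identification and estimation, and Section 5 gives the lower bounds. Section 6 discusses the scope of the results. All proofs are in the Appendix.

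## 2 Transformation of data

We observe independent copies of $(T,\delta,\mathbf U)$, where $T=Y\wedge C$ and $\delta=1\{Y\le C\}$. A dot denotes a derivative in time, and all time integrals are over $(\tau_0,\tau_1]$. Model (1) and the following conditions are in force throughout.

**Assumption A**

(A1) $Y$ and $C$ are independent given $\mathbf U$ and the event $\{Y>\tau_0\}$.

(A2) The function $r(t,\mathbf u)=P(T\ge t\mid\mathbf U=\mathbf u)$ satisfies $r(\tau_1,\cdot)\ge\eta$ for some $\eta>0$.

(A3) $\mathbf U$ takes values in $\mathcal U=[0,1]^d\times\mathcal Z$, where $\mathcal Z=\{1\}\times\mathcal Z_2\times\cdots\times\mathcal Z_d$ and each $\mathcal Z_j\subset\mathbb R$ is compact with at least two points. It has a density $p$, bounded away from zero and infinity, with respect to $\mu=d\mathbf x\otimes\nu$, where $\nu$ is a probability measure with support $\mathcal Z$.

(A4) The functions $\alpha_j$ and $\dot\alpha_j$ are continuous, and both $S$ and the hazard $\lambda=-\dot S/S$ are positive on $I\times\mathcal U$.

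Condition (A1) is weaker than independence of $Y$ and $C$ given $\mathbf U$, since it says nothing about their joint law on $\{Y\le\tau_0\}$. For instance, patients may drop out because they are about to die before $\tau_0$. The functions $r$ and $p$ need only be measurable. By (A3), the matrix $\int\mathbf z\mathbf z^\top d\nu$ is nonsingular, so a function of the form (1) determines its coefficient functions.

Let $R(t)=1\{T\ge t\}$ and $N(t)=1\{\tau_0<T\le t,\ \delta=1\}$. For $t\in(\tau_0,\tau_1]$, condition (A1) gives $r(t,\mathbf U)=S(t,\mathbf U)P(C\ge t\mid\mathbf U,Y>\tau_0)$ and

$$E\{dN(t)\mid\mathbf U\}=r(t,\mathbf U)\lambda(t,\mathbf U)\,dt. \tag{2}$$

For a candidate $v(t,\mathbf u)$ for $S$, we transform the $i$th observation into

$$D_i(v;dt)=R_i(t)\,\dot v(t,\mathbf U_i)\,dt+v(t,\mathbf U_i)\,dN_i(t). \tag{3}$$

By (2), its conditional mean is $r\,Lv\,dt$, where $Lv=\dot v+\lambda v$. Thus (3) is linear in $v$, contains no unknown quantity, and has conditional mean zero at $v=S$.

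The next lemma describes what the data determine before (1) is used. Write $S_0=S(\tau_0,\cdot)$, and let

$$S_-(\mathbf u)=P(Y>\tau_0,\ C\ge\tau_0\mid\mathbf U=\mathbf u),\qquad S_+(\mathbf u)=1-P(T\le\tau_0,\ \delta=1\mid\mathbf U=\mathbf u)$$

be the observable bounds of Peterson [1976] for $S_0$. Consider a positive function $S'$ on $I\times\mathcal U$ such that $S'$ and $\dot S'$ are continuous. We call it *compatible* if it is the conditional survival function on $I$ of a law that satisfies (A1) and gives $(T,\delta,\mathbf U)$ its true distribution.

**Lemma 1.** *The function $S'$ is compatible if and only if $S'(t,\mathbf u)=\rho(\mathbf u)S(t,\mathbf u)$ for some $\rho$ with $S_-\le\rho S_0\le S_+$ almost everywhere.*

In particular, the compatible constant multiples $cS$ are those with $c_-\le c\le c_+$, where

$$c_-=\operatorname{ess\,sup}(S_-/S_0),\qquad c_+=\operatorname{ess\,inf}(S_+/S_0). \tag{4}$$

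The case $c_-<1<c_+$ arises when, uniformly in $\mathbf u$, a positive fraction of subjects drop out early and survive $\tau_0$, and a positive fraction drop out early and do not.

## 3 Identification of the coefficient functions

Let $\mathcal H$ be the space of functions $b(\mathbf u)=\sum_jz_jb_j(x_j)$ with continuous $b_j$. Put $e_{\mathbf u}(t)=S(t,\mathbf u)/S_0(\mathbf u)$. A *hazard class* is a set of the form

$$\{\mathbf u:\lambda(\cdot,\mathbf u)=\lambda(\cdot,\mathbf u_0)\text{ on }I\}=\{\mathbf u:e_{\mathbf u}=e_{\mathbf u_0}\}.$$

**Assumption B**

(B1) Either (a) at least three of the curves $z_j\alpha_j(\cdot,x_j)$ take more than two values as $(x_j,z_j)$ varies, or (b) $d=2$, $\mathcal Z_2$ has more than two points, and neither $\alpha_j$ vanishes identically.

(B2) No nonzero $b\in\mathcal H$ vanishes outside a single hazard class.

(B3) For each $j$ and $x\in[0,1]$, the slice $\{\mathbf u:x_j=x,\ z_j\ne0\}$ meets at least two hazard classes.

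Condition (B1)(a) holds as soon as three coefficient functions depend on their smoothing variables. Conditions (B2) and (B3) concern the observable hazard only, and (B2) holds whenever every hazard class has probability zero. Condition (B3) is needed only for estimation. For example, all three hold for $S=d^{-1}\sum_jz_je^{-(j+x_j)t}$ with $d\ge3$ and $\mathcal Z_j=\{0,1\}$.

The following lemma lists all the factors that preserve the model.

**Lemma 2.** *Assume (B1), and let $v(t,\mathbf u)=\sum_jz_jv_j(t,x_j)$ with continuous $v_j$. Then $v(t,\mathbf u)=\rho(\mathbf u)S(t,\mathbf u)$ for some $\rho$ if and only if*

$$v(t,\mathbf u)=cS(t,\mathbf u)+b(\mathbf u)e_{\mathbf u_0}(t)$$

*for some $c\in\mathbb R$, some $\mathbf u_0\in\mathcal U$, and some $b\in\mathcal H$ that vanishes outside the hazard class of $\mathbf u_0$.*

Together, Lemmas 1 and 2 give the identified set.

**Theorem 1.** *Under (B1) and (B2), the compatible functions of the form (1) are exactly $cS$ with $c_-\le c\le c_+$. Conversely, if $c_-<1<c_+$ and (B2) fails, some compatible function of the form (1) is not a constant multiple of $S$.*

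**Remark 1.** The binary case must be excluded in (B1)(b). Let $d=2$, $\mathcal Z_2=\{0,1\}$ and

$$S=(b_1e^{-t}+b_2e^{-2t})/5,\qquad b_1=1+x_1,\quad b_2=1+z_2x_2.$$

Every hazard class has probability zero. Yet $S/(b_1b_2)$ has the form (1), because $1/b_2=1-z_2x_2/(1+x_2)$. This is an instance of the flexibility of bipartite frameworks whose vertices lie on a conic, here a pair of lines [Bolker and Roth, 1980]. Lemma 2 shows that a third varying coefficient removes such examples.

## 4 Estimation method

Fix a reference value $\mathbf z^*\in\mathcal Z$ and put $\ell(v)=\int v(\tau_0,\mathbf x,\mathbf z^*)\,d\mathbf x$. Our targets are the normalized function $\theta=S/\ell(S)$ and its coefficient functions $\theta_j=\alpha_j/\ell(S)$.

### 4.1 A linear estimating equation

Let $W$ be the Sobolev space on $I$ with norm $\|g\|_W^2=\int(g^2+\dot g^2)\,dt$. Let $\mathcal V$ be the Hilbert space of functions $v=\sum_jz_jv_j(t,x_j)$ with norm

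$$\|v\|^2=\sum_{j=1}^d\int_0^1\|v_j(\cdot,x)\|_W^2\,dx.$$

Write $\mathcal V^0=\{v\in\mathcal V:\ell(v)=0\}$, and let $\mathcal V_j$ consist of the functions with only a $j$th term. Define

$$Q(v,v')=\iint Lv\,Lv'\,dt\,d\mu,\qquad Q_{j,x}(g,g')=\iint z_j^2\,Lg\,Lg'\,dt\,d\mu_{-j},$$

where $g,g'\in W$, and $d\mu_{-j}$ integrates all covariates except $x_j$, which is held at $x$. The next lemma makes Theorem 1 quantitative.

**Lemma 3.** *Under Assumption B there is $c>0$ such that*

*(i) $Q_{j,x}(g,g)\ge c\|g\|_W^2$ for all $j$, $x\in[0,1]$ and $g\in W$;*

*(ii) $Q(v,v)\ge c\|v\|^2$ for all $v\in\mathcal V^0$.*

These inequalities remain true, with another constant, if any weight bounded away from zero is inserted in the integrals. The censoring enters our equation only through such a weight, which is why it need not be estimated.

Fix an integer $s\ge2$, and divide both $I$ and $[0,1]$ into $J$ equal intervals. Let $\mathcal V_n\subset\mathcal V$ consist of the functions whose $v_j$ are polynomials of degree at most $s$ in each variable on each rectangle. They are continuous in $t$ but may jump in $x$. Put $\mathcal V_n^0=\mathcal V_n\cap\mathcal V^0$ and $\mathcal V_{nj}=\mathcal V_n\cap\mathcal V_j$.

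Given a pilot hazard $\hat\lambda$ and a pilot weight $\hat w$, let

$$\hat B(v,g)=\frac1n\sum_{i=1}^n\int\{\hat w(\dot g+\hat\lambda g)\}(t,\mathbf U_i)\,D_i(v;dt).$$

We define $\hat v\in\mathcal V_n$ by the $O(J^2)$ linear equations

$$\ell(\hat v)=1,\qquad \hat B(\hat v,g)=0\quad\text{for all }g\in\mathcal V_n^0. \tag{5}$$

With $K_h=h^{-1}K(\cdot/h)$, the estimator is

$$\hat\theta_j(t,x)=\int K_h(y-x)\,\hat v_j(t,y)\,dy. \tag{6}$$

Linear martingale estimating equations are familiar from Aalen [1989], and a series fit followed by a kernel step from Horowitz and Mammen [2004].

The *oracle estimator* $\hat\theta_j^{\,o}$ is given the other coefficient functions. It applies (6) to the solution $v\in\mathcal V_{nj}$ of $\hat B(v+\sum_{k\ne j}z_k\theta_k,\,g)=0$ for all $g\in\mathcal V_{nj}$.

**Assumption C**

(C1) The functions $\alpha_j$ and $\dot\alpha_j$ are $s$ times continuously differentiable on $I\times[0,1]$.

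(C2) $K$ is Lipschitz and supported on $[-1,1]$, with $\int K=1$ and $\int y^kK(y)\,dy=0$ for $0<k<s$.

(C3) $h\asymp n^{-1/(2s+1)}$, $Jh\to\infty$ and $J^4/n\to0$.

(C4) The pilots are independent of the observations in (5), and $\sup|\hat\lambda-\lambda|+\sup|\hat w-w|=o_p(1)$ for a positive continuous function $w$ on $I\times\mathcal U$.

### 4.2 Choice of the pilots

Condition (C4) requires no rate, because (3) has conditional mean zero at $\theta$ whatever the pilots are. It can be met by setting aside $n_0$ observations, with $n_0\to\infty$ and $n_0/n\to0$. We keep the symbol $n$ for the number of remaining observations.

Let $\Theta_m$ be the set of $v\in\mathcal V$ with $\ell(v)=1$, $v\ge1/m$ and $-\dot v\ge1/m$, whose $v_j$ and $\dot v_j$ are bounded by $m$ and Lipschitz with constant $m$. Write $\lambda_v=-\dot v/v$. On the observations set aside, let $(\tilde\theta,\tilde m)$ minimize

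$$\frac1{n_0}\sum_i\Big\{\int R_i\lambda_v^2(t,\mathbf U_i)\,dt-2\int\lambda_v(t,\mathbf U_i)\,dN_i\Big\}+\frac m{\log n_0}$$

over $v\in\Theta_m$ and positive integers $m\le\log n_0$.

**Lemma 4.** *Under (B1), (B2) and (C1), the pilots $\hat\lambda=\lambda_{\tilde\theta}$ and $\hat w=1/(\tilde\theta^2\hat\lambda)$ satisfy (C4) with $w=w^*=1/(\theta^2\lambda)$. The convergence is uniform over the laws that satisfy Assumption A and share $\theta$, $\eta$ and the distribution of $\mathbf U$.*

### 4.3 Asymptotic distribution of the estimator

Call $x\in(0,1)$ *regular for $j$* if it is a Lebesgue point of the map $y\mapsto (rp)|_{x_j=y}$, with values in $L_1(dt\,d\mu_{-j})$. Almost every $x$ is regular, and so is every continuity point of this map. Define

$$B_{j,x}(g,g')=\iint z_j^2\,w\,r\,p\,Lg\,Lg'\,dt\,d\mu_{-j}.$$

For $t\in I$, Lemma 3(i) gives a unique $g^*\in W$ such that

$$B_{j,x}(g,g^*)=g(t)\qquad\text{for all }g\in W. \tag{7}$$

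With this $g^*$, put

$$V_j(t,x)=\iint z_j^2\,w^2\theta^2\lambda\,r\,p\,(Lg^*)^2\,dt'\,d\mu_{-j}.$$

When $w=w^*$, this equals

$$V_j^*(t,x)=\sup_{g\in W\setminus\{0\}}\frac{g(t)^2}{B_{j,x}(g,g)}. \tag{8}$$

**Theorem 2.** *Under Assumptions B and C, equation (5) has a unique solution with probability tending to one. For every $t\in I$ the following hold.*

*(i) For every $x\in(0,1)$,*

$$\hat\theta_j(t,x)-\theta_j(t,x)=O_p(n^{-s/(2s+1)}),\qquad \hat\theta_j(t,x)-\hat\theta_j^{\,o}(t,x)=o_p(n^{-s/(2s+1)}).$$

*With the pilots of Lemma 4, these bounds are uniform over the laws in that lemma.*

*(ii) If $x_j$ is regular for $j$, $j=1,\dots,d$, then*

$$\sqrt{nh}\,\Big\{\hat\theta_j(t,x_j)-\theta_j(t,x_j)-\frac{h^s}{s!}\,\partial_x^s\theta_j(t,x_j)\int y^sK(y)\,dy\Big\}\to N\Big(0,\ V_j(t,x_j)\int K^2\Big)$$

*jointly in distribution, with independent limits.*

One external number, such as an overall survival rate from a registry, fixes the scale.

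**Corollary 1.** *Under Assumptions B and C, suppose that $\hat\pi=P(Y>\tau_0)+o_p((nh)^{-1/2})$, and let*

$$\hat\alpha_j=\hat\pi\,\hat\theta_j\Big/\Big\{\frac1n\sum_{i=1}^n\hat v(\tau_0,\mathbf U_i)\Big\}.$$

*Then Theorem 2(ii) holds with $\hat\alpha_j$, $\alpha_j$ and $\ell(S)^2V_j$ in place of $\hat\theta_j$, $\theta_j$ and $V_j$.*

## 5 Lower bounds

Our estimator ignores the subjects who leave the study before $\tau_0$. If $Y$ and $C$ are independent given $\mathbf U$, one might expect these subjects to help. We show that, without smoothness assumptions on the period before $\tau_0$, they do not help in the minimax sense.

In this section we assume

$$c_-<1\qquad\text{and}\qquad\max_{\mathbf u}S_0(\mathbf u)<1, \tag{9}$$

so that both censoring and death occur before the window. Let $\mathcal P(S')$ be the set of laws for which $\mathbf U$ has the given distribution, the conditional survival function on $I$ is $S'$, condition (A2) holds with $\eta/2$, and $Y$ and $C$ are independent given $\mathbf U$.

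**Theorem 3.** *Under (9) there is $\epsilon>0$ such that, for every continuous $\rho$ on $\mathcal U$ with $\sup|\rho-1|\le\epsilon$ and every sequence of tests $\phi_n$,*

$$\liminf_{n\to\infty}\Big\{\sup_{\mathcal P(S)}E\phi_n+\sup_{\mathcal P(\rho S)}E(1-\phi_n)\Big\}\ge1.$$

**Remark 2.** A constant $\rho\ne1$ shows that the scale $\ell(S)$ has no uniformly consistent estimator. The proof does not use (1), and it needs from the design only a bounded density for $X_1$. It therefore gives two further conclusions. With a common smoothing variable, the choice $\rho=\rho(x_1)$ shows that even $\theta$ has no uniformly consistent estimator. The same is true with different smoothing variables if (1) is assumed at $\tau_0$ only, since $\rho S_0$ can then be any element of $\mathcal H$ close to $S_0$.

We turn to the variance. Fix $j$, $t\in I$ and $x\in(0,1)$, and let

$$F(v)=\int K_h(y-x)\,v_j(t,y)\,dy.$$

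Up to $o(h^s)$, $F(\theta)$ is the centering in Theorem 2(ii). Let $\mathcal P_n(A)$ be the set of laws in some $\mathcal P(S')$, with $S'$ of the form (1), that satisfy two conditions. First, their functions $\theta'$ and $r'$ are uniformly within $A(nh)^{-1/2}$ of $\theta$ and $r$ on $(\tau_0,\tau_1]\times\mathcal U$. Second, the derivatives of $\theta_k'$ and $\dot\theta_k'$ up to order $s$ are bounded by $A$ for all $k$.

**Theorem 4.** *Under Assumption B, (C1)–(C3) and (9), if $x$ is regular for $j$, then*

$$\lim_{A\to\infty}\liminf_{n\to\infty}\ \inf_{\tilde F}\ \sup_{\mathcal P_n(A)}nh\,E\{\tilde F-F(\theta')\}^2\ \ge\ V_j^*(t,x)\int K^2,$$

*where the infimum is over all estimators. If $F(\theta')$ is replaced by $\theta_j'(t,x)$, the lower limit in $n$ is positive for large $A$. Hence the rate $n^{-s/(2s+1)}$ cannot be improved.*

## 6 Discussion

Giving each coefficient its own smoothing variable is usually motivated by flexibility. Our results show that it also protects against censoring. Under Assumptions A and B, an unknown function of all the covariates is reduced to one number, at no cost in the rate.

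This protection comes from the form of the model, so it can be lost if (1) is misspecified. It also relies on differences between hazard curves. By (8), the variance is large when the curves in a slice are nearly equal or the window is short. The choice of $\tau_0$ therefore involves a trade-off: a later $\tau_0$ weakens (A1) but leaves fewer observed deaths. We have not studied a data-driven choice of the window or the bandwidth, nor the finite sample behaviour of the estimator.

## Appendix

We write $a\lesssim b$ when $a/b$ is bounded by a constant. We begin with an auxiliary lemma for Section 5. Its use of random signs on a fine partition follows Robins and Ritov [1997].

**Lemma A.1.** *Assume (9). Let $S'$ be continuous with a positive continuous hazard $\lambda'$, and let $\Delta=\sup|S'/S-1|$ be small enough. Then there is a law $\bar P$ of $(T,\delta,\mathbf U)$ with the following properties.*

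*(i) It depends on $S'$ only through the likelihood factor $\exp\{\int\log\lambda'\,dN-\int R\lambda'\,dt\}$.*

*(ii) For each $n$, some prior on $\mathcal P(S')$ gives the $n$ observations a marginal law within $O(1/n)$ of $\bar P^n$ in total variation, uniformly in $S'$.*

*(iii) Under $\bar P$ and under all laws charged by the prior, the at-risk function equals $r\{1+O(\Delta)\}$ uniformly on $(\tau_0,\tau_1]\times\mathcal U$.*

*Proof.* Fix $\beta>0$ with $2\beta<1-\max S_0$, and write $S_0'=S'(\tau_0,\cdot)$. For $\sigma=\pm1$ put

$$\gamma_\sigma=\frac{S_-}{S_0'}+\sigma\,\frac{1-\beta}{\beta}\Big(\frac{S_-}{S_0'}-\frac{S_-}{S_0}\Big)=\frac{S_-}{S_0}\{1+O(\Delta)\}.$$

By (9), this lies in $(0,1)$ for small $\Delta$. Given $\mathbf U$ and $\sigma$, generate $Y$ and $C$ independently as follows.

- Set $Y=\tau_0/4$ with probability $\beta(1+\sigma)$, and $Y=3\tau_0/4$ with probability $1-S_0'-\beta(1+\sigma)$. On $I$ let $Y$ have survival function $S'$, and put the remaining mass at $\tau_1+1$.
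- Set $C=\tau_0/2$ with probability $1-\gamma_\sigma$. Otherwise draw $C$ from its true law given $\mathbf U$, $Y>\tau_0$ and $C\ge\tau_0$.

The at-risk function is $r\,(S'/S)\,\gamma_\sigma S_0/S_-$, which gives (iii).

Let $\bar P$ be the law of one observation when $\sigma$ is a fair random sign. Given $\mathbf U$, the events $\{T=\tau_0/4\}$, $\{T>\tau_0/2\}$ and $\{T\ge\tau_0\}$ have probabilities $\beta$, $(1-\beta)S_-/S_0$ and $S_-$. None of these involves $S'$. On the last event, $Y$ and $C$ are independent, $Y$ has hazard $\lambda'$ on $I$, and $C$ has a fixed law. This proves (i).

For the prior, divide $[0,1]$ into $n^3$ equal intervals, attach independent fair signs to them, and use the sign of the interval containing $X_1$. With probability $1-O(1/n)$, the $n$ observations fall in different intervals. Their signs are then independent, which proves (ii). □

**Proof of Lemma 1.** If $S'$ is compatible, then (2) and (A2) show that its hazard equals $\lambda$ almost everywhere, and hence everywhere by continuity. Thus $S'=\rho S$. The bounds follow from

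$$\{Y>\tau_0,\ C\ge\tau_0\}\subset\{Y>\tau_0\}\subset\{T\le\tau_0,\ \delta=1\}^c.$$

For the converse, we change $Y$ only on the event $\{T<\tau_0,\ \delta=0\}$, whose conditional probability is $S_+-S_-$. On this event, independently of $C$ given $\mathbf U$, and with probability $(\rho S_0-S_-)/(S_+-S_-)$, we redraw $Y$ from its law given $\mathbf U$ and $Y>\tau_0$. Otherwise we set $Y=\tau_0$. The observations are unchanged, and the new probability of surviving $\tau_0$ is $\rho S_0$. Given $\mathbf U$, $C$ and survival of $\tau_0$, the new response has the original law of $Y$ given $\mathbf U$ and $Y>\tau_0$. Hence (A1) holds and the survival function on $I$ is $\rho S$. □

**Proof of Lemma 2.** Sufficiency follows by taking $\rho=c+b/S_0$. For necessity, let $v=\rho S$. Then $\rho$ is continuous.

Let $\mathcal U_0$ be a countable dense subset of $\mathcal U$. Form a countable subset of $C(I)$ from the zero curve, the curves $e_{\mathbf u}$ with $\mathbf u\in\mathcal U_0$, and the following curves: in case (a), three distinct values of each of the three terms; in case (b), one nonzero value of each $\alpha_j$. By Baire's theorem, some continuous linear functional $\varphi$ on $C(I)$ is injective on this set. Define

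$$\mathbf P_j(x_j)=\begin{pmatrix}\alpha_j(\tau_0,x_j)&v_j(\tau_0,x_j)\\ \varphi\alpha_j(\cdot,x_j)&\varphi v_j(\cdot,x_j)\end{pmatrix}.$$

Then

$$\mathbf P(\mathbf u):=\sum_jz_j\mathbf P_j(x_j)=S_0(\mathbf u)\begin{pmatrix}1\\ \varphi e_{\mathbf u}\end{pmatrix}\begin{pmatrix}1&\rho(\mathbf u)\end{pmatrix} \tag{10}$$

has rank one for every $\mathbf u$.

The determinant is a nondegenerate quadratic form on the four-dimensional space of $2\times2$ matrices. Its polar form is $q(\mathbf A,\mathbf P)=\operatorname{tr}(\operatorname{adj}(\mathbf A)\mathbf P)/2$, and orthogonality below refers to $q$. We claim that

$$\text{some nonzero singular }\mathbf A\text{ satisfies }q(\mathbf A,\mathbf P(\mathbf u))=0\text{ for all }\mathbf u. \tag{11}$$

*Case (a).* Relabel the three terms as $1,2,3$. Fix a point $\mathbf u^0$ and put $\mathbf P_0=\mathbf P(\mathbf u^0)$. Let $\Xi_j$ be the set of values of $z_j\mathbf P_j(x_j)-z_j^0\mathbf P_j(x_j^0)$, and let $E_j$ be its span. Since $\mathcal U$ is a product set, $\mathbf P_0+\xi$ and $\mathbf P_0+\xi+\xi'$ are singular for $\xi\in\Xi_j$, $\xi'\in\Xi_k$ and $j\ne k$. Expanding the determinants gives

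$$2q(\mathbf P_0,\xi)+\det\xi=0\quad(\xi\in\Xi_j),\qquad E_j\perp E_k\quad(j\ne k). \tag{12}$$

Each of $\Xi_1,\Xi_2,\Xi_3$ has at least three elements. Suppose that one of their spans is a line $\mathbb R\mathbf A$. Then the polynomial $2a\,q(\mathbf P_0,\mathbf A)+a^2\det\mathbf A$ in $a$ has three roots, so both coefficients vanish. Thus $\mathbf A$ is singular and orthogonal to $\mathbf P_0$ and to every $E_j$, which gives (11).

Otherwise $E_1,E_2,E_3$ all have dimension at least two. Then $E_3^\perp$ has dimension at most two and contains $E_1$ and $E_2$, so $E_1=E_2$. Hence $E_1\perp E_1$, and by (12) any nonzero $\mathbf A\in\Xi_1$ satisfies (11).

*Case (b).* The polynomial $\det\{\mathbf P_1(x_1)+z_2\mathbf P_2(x_2)\}$ in $z_2$ has three roots. Hence all values of $\mathbf P_1$ and $\mathbf P_2$ are singular, and their spans $E_1$ and $E_2$ are orthogonal. Both spans are nonzero. If one is a line, its generator satisfies (11).

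Otherwise both are planes. Since $\mathbf P(\mathbf u)\ne0$, at least one of the maps $\mathbf P_j$ never vanishes. Its range is a connected set of nonzero singular matrices that spans the plane $E_j$. Such a set cannot lie in the union of two lines through the origin, whereas the zero set of a nonzero quadratic form on a plane does. So the determinant vanishes on $E_j$, and any nonzero $\mathbf A\in E_j$ satisfies (11).

*Conclusion.* The matrix $\operatorname{adj}(\mathbf A)$ has rank one. By (10) and (11), there are nonzero vectors $(a_1,a_2)$ and $(a_3,a_4)$ such that

$$(a_1+a_2\,\varphi e_{\mathbf u})\{a_3+a_4\,\rho(\mathbf u)\}=0\qquad\text{for all }\mathbf u.$$

Hence there is a constant $c$ such that $\varphi e_{\mathbf u}$ is constant on the open set $O=\{\rho\ne c\}$. By the choice of $\varphi$, the curve $e_{\mathbf u}$ is constant on $O\cap\mathcal U_0$, and by continuity it is constant on $O$. The function $b=v(\tau_0,\cdot)-cS_0$ belongs to $\mathcal H$, vanishes outside $O$, and satisfies $v-cS=b(\mathbf u)e_{\mathbf u}$. Take $\mathbf u_0\in O$, or any $\mathbf u_0$ if $O$ is empty. □

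**Proof of Theorem 1.** Under (B2), the function $b$ in Lemma 2 is zero. The first assertion then follows from Lemma 1 and (4).

If (B2) fails, take a nonzero $b\in\mathcal H$ that vanishes outside the class of some $\mathbf u_0$. We may assume that $b$ is not a multiple of $S_0$. Indeed, if it is, then the class is all of $\mathcal U$ and any other element of $\mathcal H$ can be used. The function $S+ab\,e_{\mathbf u_0}=(1+ab/S_0)S$ has the form (1) and is not a constant multiple of $S$ for $a\ne0$. By Lemma 1 it is compatible for small $|a|$. □

**Proof of Lemma 3.** (i) Suppose that $x_m\to x$, $\|g_m\|_W=1$ and $Q_{j,x_m}(g_m,g_m)\to0$. Since $\lambda$ is uniformly continuous, $Q_{j,x}(g_m,g_m)\to0$. Along a subsequence, $g_m$ converges in $L_2(I)$. So does $\dot g_m$, because $z_j(\dot g_m+\lambda g_m)\to0$ in $L_2$ and $\int z_j^2\,d\nu>0$. The limit $g$ has $\|g\|_W=1$ and $Q_{j,x}(g,g)=0$. Thus $g=g(\tau_0)e_{\mathbf u}$ for almost all $\mathbf u$ in the slice, and by continuity for all of them. This contradicts (B3).

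(ii) Suppose that $v^m\in\mathcal V^0$, $\|v^m\|=1$ and $Q(v^m,v^m)\to0$. Along a subsequence, $v^m$ converges weakly to some $v\in\mathcal V^0$ with $Lv=0$. We first show that $v=0$.

For almost every $x$ and all $g\in W$,

$$Q_{j,x}(v_j(\cdot,x),g)=-\sum_{k\ne j}\iint z_jz_k(\dot v_k+\lambda v_k)(\dot g+\lambda g)\,dt\,d\mu_{-j}.$$

The form $Q_{j,x}$ and the functional on the right depend on $x$ only through $\lambda$, so they are continuous in $x$ in norm. By (i), the map $x\mapsto v_j(\cdot,x)\in W$ has a continuous version. For these versions, $Lv=0$ gives $v=\rho S$ everywhere, with $\rho=v(\tau_0,\cdot)/S_0$. Lemma 2 and (B2) give $v=cS$, and $\ell(v)=0$ gives $c=0$.

Thus $v^m\to0$ weakly. Drop the index $m$ and put

$$\bar v_j(t)=\int_0^1v_j(t,x)\,dx,\qquad f_0=\sum_jz_j\bar v_j,\qquad f_j=z_j(v_j-\bar v_j)\quad(j\ge1).$$

Then $v=\sum_{j=0}^df_j$ and $\sum_{j=0}^d\|f_j\|^2=1$.

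We show that $Q(f_j,f_k)\to0$ for $j\ne k$. First, $\int\dot f_j\dot f_k\,d\mu=0$, since one factor is centered in a variable on which the other does not depend. Next consider $\iint\lambda f_j\dot f_k\,dt\,d\mu$. If $j\ge1$, integrate first over $x_j$, which does not occur in $f_k$. At each value of the remaining variables, $\int\lambda f_j\,dx_j$ is a linear functional of $v^m$ with uniformly bounded norm. It therefore tends to zero pointwise and boundedly, and hence in $L_2$. If $j=0$, the same holds for $\lambda f_0$ itself. The term thus tends to zero by the Cauchy–Schwarz inequality. The terms with $\lambda\dot f_jf_k$ and $\lambda^2f_jf_k$ are treated in the same way.

By (i), $Q(f_j,f_j)\gtrsim\|f_j\|^2$ for $j\ge1$. Since $\bar v_j\to0$ in $L_2(I)$ and $\int\mathbf z\mathbf z^\top d\nu$ is nonsingular, $Q(f_0,f_0)\ge c'\|f_0\|^2-o(1)$ for some $c'>0$. Hence $\liminf Q(v^m,v^m)>0$, a contradiction. □

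**Proof of Lemma 4.** The sets $\Theta_m$ increase with $m$ and are compact in the uniform norm of $(v,\dot v)$. By (A4) and (C1), $\theta\in\Theta_{m_0}$ for some $m_0$. By (2), the unpenalized criterion has mean

$$\Gamma(v)=\iint rp\,(\lambda_v-\lambda)^2\,dt\,d\mu$$

plus a constant.

On $\Theta_m$, each summand is bounded and Lipschitz in $(v,\dot v)$, with constants polynomial in $m$. Being built from bivariate Lipschitz functions, $\Theta_m$ has an $\epsilon$-net of log-cardinality $O(m^2/\epsilon^2)$. Taking $\epsilon=n_0^{-1/4}$, Hoeffding's inequality shows that the criterion differs from its mean by $O_p(n_0^{-1/5})$, uniformly over $v\in\Theta_m$ and $m\le\log n_0$. Comparison with $(\theta,m_0)$ gives

$$\Gamma(\tilde\theta)+\tilde m/\log n_0\le m_0/\log n_0+O_p(n_0^{-1/5}).$$

Hence $\tilde m\le m_0$ with probability tending to one, and $\iint(\lambda_{\tilde\theta}-\lambda)^2\,dt\,d\mu=o_p(1)$.

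By Lemma 2 and (B2), $\theta$ is the only element of $\Theta_{m_0}$ with hazard $\lambda$. Compactness now gives uniform consistency of $\tilde\theta$ and its time derivative, and so (C4). The censoring entered only through $\eta$. □

**Proof of Theorem 2.** Choose $\epsilon_n\to0$ such that the pilot errors are at most $\epsilon_n$ with probability tending to one, and condition on such pilots. All bounds below are uniform in them.

*Step 1: existence and a global bound.* By (2),

$$B_n(v,g):=E\hat B(v,g)=\iint\hat w\,r\,p\,(Lv)(\dot g+\hat\lambda g)\,dt\,d\mu.$$

In particular, $B_n(\theta,\cdot)=0$. The form $B_n$ differs from $B(v,g)=\iint w\,r\,p\,Lv\,Lg\,dt\,d\mu$ by $o(1)\|v\|\|g\|$. By Lemma 3, for large $n$,

$$B_n(v,v)\gtrsim\|v\|^2\qquad\text{on }\mathcal V^0\text{ and on each }\mathcal V_j. \tag{13}$$

Let $G_n=\hat B-B_n$. Since $N$ has at most one jump and $E(dN\mid\mathbf U)\lesssim dt$,

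$$E\,G_n(v,g)^2\lesssim\frac1n\iint(v^2+\dot v^2)(g^2+\dot g^2)\,dt\,d\mu. \tag{14}$$

Equivalence of norms for polynomials on a rectangle gives $\sup(|v|+|\dot v|)\lesssim J\|v\|$ on $\mathcal V_n$. An orthonormal basis $(f_a)$ of $\mathcal V_n$ therefore satisfies $\sum_a(f_a^2+\dot f_a^2)\lesssim J^2$ pointwise. Summing (14) over this basis gives, for each nonrandom $g\in\mathcal V$,

$$E\sup_{v\in\mathcal V_n,\ \|v\|\le1}\{G_n(v,g)^2+G_n(g,v)^2\}\lesssim J^2\|g\|^2/n. \tag{15}$$

Summing once more shows that $G_n$ has norm $O_p(J^2/\sqrt n)=o_p(1)$ on $\mathcal V_n\times\mathcal V_n$. Hence, with probability tending to one, $\hat B$ satisfies (13) on $\mathcal V_n^0$ and on $\mathcal V_{nj}$. Then (5) and the oracle equation have unique solutions.

Approximate $\dot\theta_j$ on each rectangle, and $\theta_j(\tau_0,\cdot)$ on each interval, by Taylor polynomials of degree $s-1$. Integrating in time and rescaling gives $\theta^n\in\mathcal V_n$ with $\ell(\theta^n)=1$ and

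$$\max_j\sup\big(|\theta_j^n-\theta_j|+|\dot\theta_j^n-\dot\theta_j|\big)\lesssim J^{-s}=o((nh)^{-1/2}). \tag{16}$$

The error $\varepsilon=\hat v-\theta^n$ lies in $\mathcal V_n^0$ and solves $\hat B(\varepsilon,g)=-\hat B(\theta^n,g)$ for $g\in\mathcal V_n^0$. By (15) and (16),

$$\|\varepsilon\|=O_p(J/\sqrt n+J^{-s}). \tag{17}$$

*Step 2: localization.* The functional $F$ of Section 5 has norm $O(h^{-1/2})$. By (13), there are unique $\psi\in\mathcal V_n^0$ and $\psi^o\in\mathcal V_{nj}$ such that

$$B_n(\cdot,\psi)=F\ \text{ on }\mathcal V_n^0,\qquad B_n(\cdot,\psi^o)=F\ \text{ on }\mathcal V_{nj}.$$

Both have norm $O(h^{-1/2})$. The equations for $\psi^o$ split over the $J$ intervals of $x_j$, so for large $n$ the function $\psi^o$ vanishes when $|x_j-x|>2h$. The Cauchy–Schwarz inequality gives

$$\int_0^1\|\psi_j^o(\cdot,y)\|_W\,dy\lesssim1. \tag{18}$$

Hence $|\ell(\psi^o)|\lesssim1$. Also $|B_n(v,\psi^o)|\lesssim\|v\|$ for $v\in\mathcal V_k$ with $k\ne j$, because $x_j$ and $x_k$ can be integrated separately once the weights are bounded.

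The function $\psi'=\psi^o-\ell(\psi^o)\theta^n$ thus lies in $\mathcal V_n^0$, and $|B_n(v,\psi-\psi')|\lesssim\|v\|$ for $v\in\mathcal V_n^0$. By (13),

$$\|\psi-\psi^o\|\lesssim1. \tag{19}$$

*Step 3: linear expansion.* We have

$$F(\varepsilon)=B_n(\varepsilon,\psi)=-G_n(\theta,\psi)-B_n(\theta^n-\theta,\psi)-G_n(\theta^n-\theta,\psi)-G_n(\varepsilon,\psi). \tag{20}$$

On the right, the second term is $O(J^{-s})$ by (16), (18) and (19). The third is $O_p(J^{-s}(nh)^{-1/2})$ by (14). By (15) and (17), the fourth is

$$O_p\{(J^2/\sqrt n+J^{1-s})(nh)^{-1/2}\}=o_p((nh)^{-1/2}).$$

Moreover, $G_n(\theta,\psi-\psi^o)=O_p(n^{-1/2})$ and $F(\theta^n-\theta)=O(J^{-s})$. Therefore

$$\hat\theta_j(t,x)-F(\theta)=-G_n(\theta,\psi^o)+o_p((nh)^{-1/2}). \tag{21}$$

For the oracle estimator, (17) and (20) hold with $\psi^o$ in place of $\psi$ and $z_j\theta_j^n+\sum_{k\ne j}z_k\theta_k$ in place of $\theta^n$. So it satisfies (21) as well. By (14), $G_n(\theta,\psi^o)=O_p((nh)^{-1/2})$. By Taylor's formula, $F(\theta)$ equals the centering in (ii) up to $o(h^s)$. The constants so far depend on the censoring only through $\eta$. This proves (i).

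*Step 4: the limit.* Let $x$ be regular, and put $\psi^*=z_jK_h(x_j-x)g^*$. By (7), for $v\in\mathcal V_j$,

$$B(v,\psi^*)-F(v)=\int K_h(y-x)\,(B_{j,y}-B_{j,x})(v_j(\cdot,y),g^*)\,dy.$$

Let $\omega(y)$ be the norm of the functional $(B_{j,y}-B_{j,x})(\cdot,g^*)$ on $W$. Since $w$ and $\lambda$ are continuous and $rp$ is bounded, as $y\to x$,

$$\omega(y)^2\lesssim\iint\big|(rp)|_{x_j=y}-(rp)|_{x_j=x}\big|\,\{1+(\dot g^*)^2\}\,dt\,d\mu_{-j}+o(1).$$

Truncating the integrable function $(\dot g^*)^2$ and using regularity gives $h^{-1}\int_{|y-x|\le h}\omega^2\to0$. Hence $|B_n(v,\psi^*)-F(v)|=o(h^{-1/2})\|v\|$ on $\mathcal V_j$.

Since $K$ is Lipschitz, $Jh\to\infty$, and piecewise linear interpolants of $g^*$ converge in $W$, the distance from $\psi^*$ to $\mathcal V_{nj}$ is $o(h^{-1/2})$. By (13), it follows that $\|\psi^o-\psi^*\|=o(h^{-1/2})$.

Write $dM_i=dN_i-R_i\lambda\,dt$, so that $D_i(\theta;dt)=\theta\,dM_i$. The second moment bound behind (14) lets us replace $\psi^o,\hat w,\hat\lambda$ in (21) by $\psi^*,w,\lambda$. This gives

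$$\hat\theta_j(t,x)-F(\theta)=-\frac1n\sum_{i=1}^nK_h(X_{i,j}-x)\,\zeta_i+o_p((nh)^{-1/2}),\qquad \zeta_i=Z_{i,j}\int w\,\theta\,Lg^*\,dM_i.$$

By (2), $E(\zeta\mid\mathbf U)=0$ and $E(\zeta^2\mid\mathbf U)=Z_j^2\int w^2\theta^2(Lg^*)^2r\lambda\,dt$. Regularity and the same truncation give

$$h\,E\{K_h(X_j-x)^2\zeta^2\}\to V_j(t,x)\int K^2.$$

Since $|\zeta|\lesssim1+\int|\dot g^*|\,dN$ and $E(dN\mid\mathbf U)\lesssim dt$, the conditional laws of $\zeta^2$ given $\mathbf U$ are uniformly integrable. This gives Lindeberg's condition. For $j\ne k$, the covariance of the two normalized sums is $O(h)$, because $(X_j,X_k)$ has a bounded density. The Cramér–Wold device proves (ii). □

**Proof of Corollary 1.** The functional $F_0(v)=\int v(\tau_0,\mathbf u)\,p\,d\mu$ is bounded, and $F_0(\theta)=P(Y>\tau_0)/\ell(S)$. Identity (20) holds for $F_0$ with $\|\psi\|\lesssim1$. Hence $F_0(\hat v-\theta)=O_p(n^{-1/2}+J^{-s})$.

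The empirical version of $F_0$ differs from $F_0$ by $O_p(n^{-1/2})$ at $\theta^n$. By the basis bound in Step 1, it differs by $O_p(J/\sqrt n)\|\varepsilon\|=o_p(n^{-1/2})$ at $\varepsilon$. So the factor multiplying $\hat\theta_j$ equals $\ell(S)+o_p((nh)^{-1/2})$, and Slutsky's lemma applies. □

**Proof of Theorem 3.** The functions $S$ and $\rho S$ have the same hazard, so Lemma A.1 gives the same law $\bar P$ for both. The two priors therefore give the data marginal laws at total variation distance $O(1/n)$. The sum of the two average error probabilities is then at least $1-O(1/n)$. □

**Proof of Theorem 4.** Take a smooth nonzero $g$ on $I$, a smooth nonzero $\kappa$ supported on $[-1,1]$, and $a_0>0$. Put

$$\chi=z_j\,\kappa\Big(\frac{x_j-x}h\Big)g,\qquad v=(nh)^{-1/2}\{\chi-\ell(\chi)\theta\},\qquad S_a=\ell(S)(\theta+av),\quad|a|\le a_0.$$

Then $\ell(v)=0$ and $\ell(\chi)=O(h)$. Both $v$ and $\dot v$ are uniformly $O((nh)^{-1/2})$. Their coefficient functions have bounded derivatives up to order $s$, because $(nh)^{-1/2}\asymp h^s$. For large $n$, Lemma A.1 applies to $S_a$ and gives a law $\bar P_a$. Its prior is carried by $\mathcal P_n(A)$ for some $A$ that does not depend on $a$ or $n$.

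The hazard $\lambda_a$ of $S_a$ satisfies

$$\partial_a\lambda_a=-\frac{\theta\,Lv}{(\theta+av)^2},\qquad Lv=(nh)^{-1/2}L\chi.$$

By parts (i) and (iii) of Lemma A.1, the Fisher information of $\bar P_a^n$ is

$$n\,E_a\int R\,\frac{(\partial_a\lambda_a)^2}{\lambda_a}\,dt=\frac{1+o(1)}h\iint\frac{r\,p\,(L\chi)^2}{\theta^2\lambda}\,dt\,d\mu\ \longrightarrow\ B_{j,x}(g,g)\int\kappa^2,$$

uniformly in $|a|\le a_0$. Here $B_{j,x}$ is taken with $w=w^*$, and the limit uses the regularity of $x$.

The target $F(\theta+av)$ is affine in $a$, with slope $(nh)^{-1/2}\{g(t)\int K\kappa+O(h)\}$. We may restrict $\tilde F$ to the range of this target, which makes the normalized loss bounded. By Lemma A.1(ii), replacing the mixtures by $\bar P_a^n$ then changes the risk by $O(1/n)$.

The van Trees inequality [Gill and Levit, 1995] states that, if the Fisher information is at most $\mathcal I$ on $[-a_0,a_0]$, then the Bayes quadratic risk for $a$ under the prior density $a_0^{-1}\cos^2\{\pi a/(2a_0)\}$ is at least $1/(\mathcal I+\pi^2/a_0^2)$. The lower limit in $n$ is therefore at least

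$$\frac{g(t)^2\big(\int K\kappa\big)^2}{B_{j,x}(g,g)\int\kappa^2+\pi^2/a_0^2}.$$

Let $a_0\to\infty$, let $\kappa\to K$ in $L_2$, and take the supremum over smooth $g$, which are dense in $W$. By (8), this gives the first assertion. For the target $\theta_j'(t,x)$, the same argument applies with $\kappa(0)$ in place of $\int K\kappa$, and the bound is positive when $g(t)\kappa(0)\ne0$. □
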